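\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf State-Dependent Interference Channel with Correlated States:
A Short Proof via Poisson Codebooks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper revisits the Gaussian interference channel (IC) with two correlated
additive states, both known noncausally to both transmitters. Sun, Duan, Liang
and Shamai gave two conditions, in the very strong interference regime, under
which the two users simultaneously achieve their point-to-point capacities. We
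give a short, self-contained proof of this theorem under the same conditions,
after correcting two misprints in its statement. Each message is assigned a
homogeneous Poisson process, and encoding selects a nearest point. Decoding is
analyzed by the law of large numbers and a ratio of volumes of balls. Joint
typicality, discretization and lattices are not needed. The same argument gives
the sufficient conditions of those authors for the very strong Z-IC and for
points on the sum capacity boundary of the strong IC and Z-IC, again with
misprints corrected.
\end{abstract}

\section{Introduction}

In a state-dependent interference channel (IC), a receiver is disturbed both by
the other user and by a state sequence that the transmitters know in advance.
For a single Gaussian link, such a state costs nothing, as Costa \cite{Costa}
showed by means of Gel'fand--Pinsker binning \cite{GP}. With two links the
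cancellation problems are coupled, because a receiver that subtracts the other
user's codeword also changes the state that it sees.

Several versions of this model have been studied. A state common to both
receivers was considered in \cite{Zhang}, and lattice strategies were applied in
\cite{Ghasemi}. In \cite{Duan}, conditions for full cancellation were found when
the receivers see differently scaled copies of one state. In \cite{Sun}, Sun,
Duan, Liang and Shamai treated two correlated states. Their main theorem,
\cite[Theorem~1]{Sun}, gives conditions under which the capacity region is the
rectangle of the two point-to-point capacities.

The proof in \cite{Sun}, the only earlier one known to us, starts from an inner
bound for the discrete memoryless IC. That bound is obtained from two covering
and four packing arguments, and is then evaluated for Gaussian variables. A
complete proof along these lines needs two further standard steps, which are
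left implicit there. One must show that the two separately chosen codewords are
jointly typical with the states, and one must pass from finite alphabets to real
ones under a power constraint.

Other techniques for channels with state are known. In \cite{ESZ}, the encoder
transmits the error of a dithered lattice quantizer, and the decoder applies
minimum mean square error scaling. This approach rests on the existence of good
lattices. A simplified existence proof was given in \cite{OE}, along with a
bound on the norm of linear combinations of dithers and noise. In \cite{LA}, the
Poisson matching lemma replaced covering and packing by a selection rule based
on likelihood ratios, and in \cite{LL} that method was extended to acyclic
networks with finite alphabets. For channels without state, homogeneous Poisson
processes were used as codebooks in \cite{AB}, in the unconstrained setting of
\cite{Poltyrev}.

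Our contribution is a direct coding argument for the Gaussian IC. We apply the
nearest-point encoder of \cite{ESZ} to the Poisson codebook of \cite{AB}, and we
bound the decoding error by a first moment as in \cite{AB}. Three elementary
properties of this codebook do the work. Translation invariance makes the two
inputs \emph{exactly} independent of each other and of the states. Rotation
invariance makes them nearly orthogonal to each other, to the states and to the
noises. Independence over disjoint regions bounds the number of false codewords
in a ball. One proposition then covers every decoding step, and the theorem
follows from a linear identity. The auxiliary variables and the decoding orders
are those of \cite{Sun}, which builds on \cite{Duan}.

The whole proof of the main theorem is in Section~\ref{sec:vsIC} and
Appendix~\ref{app}, and it invokes no coding theorem.
Sections~\ref{sec:vsZ} and~\ref{sec:strong} deduce the capacity statements of the
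other three theorems of \cite{Sun}. The misprints that we correct are listed in
Remarks~\ref{rem:1}, \ref{rem:2} and~\ref{rem:3}; we make no claim for the
misprinted formulas. Equation and theorem numbers in \cite{Sun} refer to its
arXiv version.

\section{Channel Model}

The channel outputs are
\begin{equation}\label{eq:channel}
Y_1=X_1+aX_2+S_1+N_1,\qquad Y_2=bX_1+X_2+S_2+N_2 .
\end{equation}
The pair $(S_1,S_2)$ is centered Gaussian, with variances $Q_1,Q_2$ and any
correlation. The noises $N_1,N_2$ are standard Gaussian and independent of the
states. States and noises are i.i.d.\ over time. The Z-IC is the case $b=0$.

The messages $W_1,W_2$ are uniform on sets of sizes $\lceil 2^{nR_1}\rceil$ and
$\lceil 2^{nR_2}\rceil$, and are independent of each other and of the states and
noises. Transmitter $k$ computes $X_k^n\in\R^n$ from $W_k$ and
$S^n=(S_1^n,S_2^n)$, and receiver $k$ estimates $W_k$ from $Y_k^n$ alone. The
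capacity region is the closure of the set of pairs $(R_1,R_2)$ for which the
probability that either receiver errs can be made to vanish as $n\to\infty$.

The power limits are $P_1,P_2>0$. Our codes satisfy $\|X_k^n\|^2\le nP_k$ for
every message and state sequence, while our converses use only
$\E\|X_k^n\|^2\le nP_k$. The results therefore hold under either form of the
constraint. Logarithms are to base 2, and $C(x)=\frac12\log(1+x)$.

\section{Very Strong Interference Regime}

\subsection{State-Dependent IC}\label{sec:vsIC}

Interference is very strong when $a^2>1+P_1$ and $b^2>1+P_2$. The question in
this regime is when the capacity region equals the rectangle
\begin{equation}\label{eq:rect}
0\le R_1\le C(P_1),\qquad 0\le R_2\le C(P_2).
\end{equation}

We begin with the code. It has finitely many layers, indexed by $j$; in this
section there is one layer for each user. Its design is specified by scalar
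variables
\[
A_j=Z_j+T_j ,
\]
where $T_j$ is a linear combination of $S_1$ and $S_2$, and the variables
$Z_j\sim\mathcal N(0,p_j)$, $p_j>0$, are independent of each other and of the
states and noises. The layers carry independent uniform messages $M_j$ of rates
$r_j$.

\emph{Codebook.} For each value $w$ of $M_j$, let the bin $\cB_j(w)$ be a
homogeneous Poisson process in $\R^n$, independent of everything else. Choose its
intensity so that a ball of radius $\sqrt{np_j}$ contains $n$ points on average.
By scaling, the mean number of its points in any ball of radius $\sqrt{nD}$ is
\begin{equation}\label{eq:count}
n\,(D/p_j)^{n/2}.
\end{equation}
Codebook $j$ is the union of these $\lceil 2^{nr_j}\rceil$ bins, which are almost
surely disjoint.

\emph{Encoding.} Let $A_j^n$ be the point of $\cB_j(M_j)$ nearest to $T_j^n$. The
signal of layer $j$ is $Z_j^n=A_j^n-T_j^n$.

For a linear combination $L$ of the scalar variables $Z_j,S_k,N_k$, we write
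$L^n$ for the same combination of the vectors $Z_j^n,S_k^n,N_k^n$.

\begin{proposition}\label{prop}
For this random code and every such $L$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] $\Pr\{\|Z_j^n\|^2>np_j\}=e^{-n}$, and $\|L^n\|^2/n\to\E L^2$ in
probability.
\item[(ii)] If $\E(A_j-L)^2<D<p_j2^{-2r_j}$, then with probability tending to
one, $A_j^n$ is the only point of codebook $j$ within distance $\sqrt{nD}$ of
$L^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Thus a receiver that can form $L^n$ recovers $A_j^n$, and hence its bin index
$M_j$, whenever
\begin{equation}\label{eq:rule}
\E(A_j-L)^2<p_j2^{-2r_j}.
\end{equation}

To state the theorem, write $S_1=dS_2+S_1'$, where
$S_1'\sim\mathcal N(0,Q_1')$ is independent of $S_2$. Let
$\Delta=(1+P_1)(1+P_2)-abP_1P_2$. The coefficients below, like those of
\cite{Sun}, are defined only when $\Delta\ne0$.

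\begin{theorem}[{\cite[Theorem~1]{Sun}}]\label{thm:main}
Suppose $\Delta\neq0$. Let $X_k\sim\mathcal N(0,P_k)$, $k=1,2$, be independent of
each other and of the states and noises. Set
$U=X_1+\alpha_1S_1'+\alpha_2S_2$ and $V=X_2+\beta_1S_1'+\beta_2S_2$, where
\begin{align*}
\alpha_1&=\frac{P_1(1+P_2)}{\Delta}, &
\alpha_2&=\frac{P_1(d+dP_2-aP_2)}{\Delta},\\
\beta_1&=-\frac{bP_1P_2}{\Delta}, &
\beta_2&=\frac{P_2(1+P_1-bdP_1)}{\Delta}.
\end{align*}
If
\begin{subequations}\label{eq:cond}
\begin{align}
C(P_1)&\le h(X_1)-h(U,Y_2)+h(Y_2),\label{eq:cond1}\\
C(P_2)&\le h(X_2)-h(V,Y_1)+h(Y_1),\label{eq:cond2}
\end{align}
\end{subequations}
then the capacity region of the channel \eqref{eq:channel} is \eqref{eq:rect}.
\end{theorem}

\begin{proof}
Put $\lambda_k=P_k/(1+P_k)$. We exhibit, for each receiver, linear estimates of
$U$ and $V$ with mean square errors at most $\lambda_1$ and $\lambda_2$.

\emph{The other user's codeword.} The right side of \eqref{eq:cond1} equals
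$\frac12\log\bigl(P_1/\Var(U|Y_2)\bigr)$, and likewise for \eqref{eq:cond2}.
Gaussian conditional means are linear, so \eqref{eq:cond} says that there are
constants $\gamma_1,\gamma_2$ with
\begin{equation}\label{eq:cross}
\E(U-\gamma_2Y_2)^2\le\lambda_1,\qquad \E(V-\gamma_1Y_1)^2\le\lambda_2 .
\end{equation}

\emph{The intended codeword.} The state parts $T_1=U-X_1$ and $T_2=V-X_2$ are
\[
T_1=\frac{P_1}{\Delta}\bigl[(1+P_2)S_1-aP_2S_2\bigr],\qquad
T_2=\frac{P_2}{\Delta}\bigl[(1+P_1)S_2-bP_1S_1\bigr].
\]
Hence $S_1-aT_2=\frac{1+P_1}{\Delta}[(1+P_2)S_1-aP_2S_2]=T_1/\lambda_1$, that is,
$Y_1-aV=X_1+T_1/\lambda_1+N_1$. This and the symmetric identity give
\begin{equation}\label{eq:own}
U-\lambda_1(Y_1-aV)=\frac{X_1-P_1N_1}{1+P_1},\qquad
V-\lambda_2(Y_2-bU)=\frac{X_2-P_2N_2}{1+P_2}.
\end{equation}
These errors have mean squares $(P_k+P_k^2)/(1+P_k)^2=\lambda_k$.

\emph{Achievability.} Let $R_k<C(P_k)$, which means $\lambda_k<P_k2^{-2R_k}$. Use
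the code with $(Z_1,Z_2)=(X_1,X_2)$, $(A_1,A_2)=(U,V)$ and $M_k=W_k$. All four
estimates in \eqref{eq:cross} and \eqref{eq:own} satisfy \eqref{eq:rule}.
Receiver~1 recovers $V^n$ from $\gamma_1Y_1^n$, and then $U^n$ from
$\lambda_1(Y_1^n-aV^n)$. Receiver~2 recovers $U^n$ from $\gamma_2Y_2^n$, and then
$V^n$ from $\lambda_2(Y_2^n-bU^n)$. Both receivers succeed on the intersection of
the four events supplied by Proposition~\ref{prop}(ii), so the error probability
tends to zero. A transmitter whose signal would violate the power limit sends
zero instead, which adds at most $2e^{-n}$ to this probability. Some realization
of the bins does at least as well as the average, and we fix it.

\emph{Converse.} Since $(W_2,S^n)$ is independent of $W_1$ and determines
$X_2^n$, Fano's inequality and the Gaussian maximum entropy bound give
\[
nR_1-o(n)\le I(W_1;Y_1^n|W_2,S^n)\le h(X_1^n+N_1^n)-h(N_1^n)\le nC(P_1).
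\]
The bound on $R_2$ is symmetric.
\end{proof}

\begin{remark}\label{rem:1}
In \cite[(8)]{Sun}, $\beta_1$ is printed without its minus sign. The sign is
forced by the equation $\beta_1/(-b\alpha_1)=P_2/(1+P_2)$ that defines it there
\cite[(9d)]{Sun}. In the same statement, the variance $Q_1'$ of $S_1'$ is printed
as $Q_1$.
\end{remark}

\begin{remark}
After \eqref{eq:cross}, the proof uses only the second moments of the states and
the law of large numbers. Hence \eqref{eq:cross} is sufficient for the capacity
region to be \eqref{eq:rect} for all centered i.i.d.\ state pairs of finite
variance, Gaussian or not.
\end{remark}

\subsection{State-Dependent Z-IC}\label{sec:vsZ}

For the Z-IC only one condition remains, and a $2\times2$ covariance determinant
makes it explicit. If $X,S,G$ are independent Gaussians, $A=xX+sS$ and
$Y=x'X+s'S+G$, then
\begin{equation}\label{eq:det}
\Var(A|Y)=\frac{(xs'-x's)^2\Var X\,\Var S+\Var A\,\Var G}{\Var Y}.
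\end{equation}

\begin{theorem}[{\cite[Theorem~2]{Sun}}]
Let $b=0$ and $\beta=P_2/(1+P_2)$. The capacity region is \eqref{eq:rect} if
\begin{equation}\label{eq:Zcond}
\frac{P_1+a^2P_2+d^2Q_2+Q_1'+1}
{(d-a\beta)^2Q_2P_2+(P_2+\beta^2Q_2)(P_1+Q_1'+1)}\ \ge\ \frac{1+P_2}{P_2}.
\end{equation}
\end{theorem}

\begin{proof}
With $b=0$ we have $\Delta>0$ and $V=X_2+\beta S_2$. Receiver~2 does not need $U$
in \eqref{eq:own}, so the proof of Theorem~\ref{thm:main} requires only
$\Var(V|Y_1)\le\lambda_2$. By \eqref{eq:det} with $G=X_1+S_1'+N_1$, the left side
of \eqref{eq:Zcond} is $1/\Var(V|Y_1)$.
\end{proof}

\begin{remark}\label{rem:2}
The factor $d-a\beta$ is printed as $d+a\beta$ in \cite[(15)]{Sun}. The inequality
$I(V;Y_2)\le I(V;Y_1)$, from which that formula is derived, is equivalent to
\eqref{eq:Zcond}.
\end{remark}

\section{Strong Interference Regime}\label{sec:strong}

In this section $|a|\ge1$. For a split $P_1=P_1'+P_1''$ into nonnegative parts,
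consider the point
\begin{equation}\label{eq:point}
R_1=C\Bigl(\frac{P_1'}{1+a^2P_2+P_1''}\Bigr)+C(P_1''),\qquad
R_2=C\Bigl(\frac{a^2P_2}{1+P_1''}\Bigr),
\end{equation}
whose sum rate is $C(P_1+a^2P_2)$. We use three layers, with $X_1=Z_1+Z_3$,
$X_2=Z_2/a$ and
\[
(p_1,p_2,p_3)=(P_1',\,a^2P_2,\,P_1''),\qquad
\sigma_j=1+\sum_{i\ge j}p_i,\qquad A_j=Z_j+\frac{p_j}{\sigma_1}S_1 .
\]
Here $\sigma_4=1$, and a layer of zero power is omitted. The variables
$A_1,A_2,A_3$ are called $U_1,V,U_2$ in \cite{Sun}.

\subsection{State-Dependent Regular IC}

\begin{theorem}[{cf.\ \cite[Theorem~3]{Sun}}]\label{thm:strong}
Let $|a|\ge1$. If every layer satisfies
\begin{equation}\label{eq:Scond}
v_j:=\Var(A_j\mid A_1,\dots,A_{j-1},Y_2)\le p_j\sigma_{j+1}/\sigma_j ,
\end{equation}
then the point \eqref{eq:point} lies in the capacity region and attains the sum
capacity.
\end{theorem}

\begin{proof}
The coefficient of $S_1$ in $Y_1-\sum_{i<j}A_i$ is $\sigma_j/\sigma_1$. Therefore
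\[
A_j-\frac{p_j}{\sigma_j}\Bigl(Y_1-\sum_{i<j}A_i\Bigr)
=Z_j-\frac{p_j}{\sigma_j}\Bigl(N_1+\sum_{i\ge j}Z_i\Bigr),
\]
which has mean square $p_j-p_j^2/\sigma_j=p_j\sigma_{j+1}/\sigma_j$. By
\eqref{eq:Scond}, receiver~2 has linear estimates that are at least as good.
Hence \eqref{eq:rule} lets both receivers decode the layers in order at any rates
$r_j<C(p_j/\sigma_{j+1})$, and $(r_1+r_3,r_2)$ can approach \eqref{eq:point}. To
meet the power limits, run the code with variances $(1-\epsilon)p_j$ and all
linear coefficients unchanged. The strict inequalities \eqref{eq:rule} persist
for small $\epsilon>0$, and by Proposition~\ref{prop}(i) the probability of a
power violation vanishes. Achievability now follows as in
Theorem~\ref{thm:main}.

The converse is the argument of \cite{Sato}, conditioned on the states. Given
$(W_1,S^n)$, the outputs $Y_1^n$ and $Y_2^n$ are equivalent to $X_2^n+N_1^n/a$ and
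$X_2^n+N_2^n$. The latter is stochastically degraded with respect to the former,
so
\begin{align*}
n(R_1+R_2)-o(n)&\le I(W_1;Y_1^n|S^n)+I(W_2;Y_2^n|W_1,S^n)\\
&\le I(W_1,W_2;Y_1^n|S^n)\le nC(P_1+a^2P_2).
\end{align*}
The last step uses $\E\|Y_1^n-\E[Y_1^n|S^n]\|^2\le n(1+P_1+a^2P_2)$, which holds
because the inputs are independent given $S^n$.
\end{proof}

\begin{remark}\label{rem:3}
The inequalities in \cite[(22)]{Sun} are printed with $\le$, whereas the minima
in \cite[(27)]{Sun} require $\ge$. Their left sides are at most
$\frac12\log(p_j/v_j)$ for $j=1,3,2$, respectively, so the corrected inequalities
imply \eqref{eq:Scond}. Also, \cite{Sun} writes $P_1'+P_1''\le P_1$. We take
equality, which the coefficients there presuppose and which is needed to reach
the sum rate $C(P_1+a^2P_2)$.
\end{remark}

\subsection{State-Dependent Z-IC}

Write $S_2=cS_1+S_2'$, where $S_2'\sim\mathcal N(0,Q_2')$ is independent of $S_1$.

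\begin{theorem}[{\cite[Theorem~4]{Sun}}]
Let $b=0$, $|a|\ge1$ and $\beta=a^2P_2/(1+P_1+a^2P_2)$. If
\begin{equation}\label{eq:SZcond}
\frac{a^2P_2(P_2+c^2Q_1+Q_2'+1)}
{(ac-\beta)^2Q_1P_2+(a^2P_2+\beta^2Q_1)(Q_2'+1)}\ \ge\ 1+\frac{a^2P_2}{1+P_1''},
\end{equation}
then the point \eqref{eq:point} lies in the capacity region and attains the sum
capacity.
\end{theorem}

\begin{proof}
By \eqref{eq:det} with $G=S_2'+N_2$, condition \eqref{eq:SZcond} reads
$\Var(A_2|Y_2)\le p_2\sigma_3/\sigma_2$. Receiver~2 can therefore recover $A_2^n$,
the only layer that it needs, from a multiple of $Y_2^n$. The rest of the proof
of Theorem~\ref{thm:strong} is unchanged.
\end{proof}

\section{Conclusion}

With Poisson bins and nearest-point encoding, a layer of power $p$ can be decoded
at every rate below $\frac12\log(p/D)$ by any receiver that has a linear estimate
of its codeword with mean square error $D$. This reduces the achievability part
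of the main theorem of \cite{Sun} to four mean square errors. Two are bounded by
the hypotheses, and the other two are given by the identities \eqref{eq:own}. As
in \cite{Sun}, the conditions are sufficient ones, and we have not addressed the
capacity region when they fail.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Proposition \ref{prop}}\label{app}

Recall the form of a homogeneous Poisson process in polar coordinates, which
follows from the mapping and marking theorems \cite{Kingman}. The volumes of the
origin-centered balls whose boundaries pass through its points form a homogeneous
Poisson process on $(0,\infty)$. The directions of the points are i.i.d.\ uniform
and independent of these volumes. In particular, the point $z$ nearest to the
origin has a rotation-invariant law. By memorylessness, given $z$, the other
points form a Poisson process of the original intensity outside the ball of
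radius $\|z\|$.

\begin{enumerate}
\item \emph{Encoding.} Let $H$ be the collection of all messages, states and
noises. Given $H$, the shifted bins $\cB_j(M_j)-T_j^n$ are independent
homogeneous Poisson processes whose laws do not depend on $H$, and $Z_j^n$ is the
point of the $j$th one nearest to the origin. So the vectors $Z_j^n$ are rotation
invariant, and they and $H$ are mutually independent. By \eqref{eq:count},
\[
\Pr\{\|Z_j^n\|^2>tnp_j\}=\exp(-nt^{n/2}),\qquad t>0 .
\]
This equals $e^{-n}$ for $t=1$ and tends to one for $t<1$. Hence
$\|Z_j^n\|^2/n\to p_j$ in probability.

\item \emph{Norms.} Write $L=\sum_jc_jZ_j+G$, where $G$ involves only states and
noises. By the law of large numbers, $\|G^n\|^2/n\to\E G^2$. The inner product of
a uniform unit vector in $\R^n$ with an independent unit vector has mean square
$1/n$. So every cross term in the expansion of $\|L^n\|^2/n$ tends to zero in
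probability, and
\[
\|L^n\|^2/n\to\sum_jc_j^2p_j+\E G^2=\E L^2 .
\]
This proves (i).

\item \emph{Decoding.} By (i) applied to $A_j-L$, the ball of radius $\sqrt{nD}$
around $L^n$ contains $A_j^n$ with probability tending to one. Now condition on
$H$ and on all the vectors $Z_i^n$. This fixes the ball. The unused bins of
codebook $j$ keep their laws, and the remainder of $\cB_j(M_j)$ is a Poisson
process of the original intensity on a subset of $\R^n$. By \eqref{eq:count}, the
expected number of points of codebook $j$ in the ball, other than $A_j^n$, is at
most
\[
\lceil 2^{nr_j}\rceil\,n\,(D/p_j)^{n/2}.
\]
This tends to zero because $D<p_j2^{-2r_j}$, and Markov's inequality gives
(ii). \qed
\end{enumerate}

\end{document}
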